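# The Cost of Repairing Non-FIFO Observation in Networked Supervisory Control of Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked control framework of Rashidinejad, Reniers, and Fabian, the events executed between two clock ticks reach the supervisor in arbitrary order. This can make a control problem unsolvable although it is solvable with FIFO observation. This paper determines the cost of removing that loss by attaching one of $t$ tags to each observation. Delays are constant and at least one tick, and the channels do not overflow. For a plant with $n$ states and fixed delays, matching a FIFO network with the same delays can require $\Omega(n)$ tags. If the FIFO observation channel is one tick slower, then $O(k\log n)$ tags suffice for every plant with $k$ active events. The saving is paid for in states: suppose that the tagged plant may have $2^m n$ states. For fixed $k\ge5$, we prove that $\Omega(\log n)$ tags are necessary in the worst case, and that for $4k\lceil\log n\rceil\le t\le n$ the optimal worst-case value of $m$ is $\Theta(\log n/\log(2+t/\log n))$. These two lower bounds hold even for the mere existence of a nonblocking, time-lock free supervisor. They are attained by activity-loop free plants, obtained by counting, that execute polynomially many events between two ticks.

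**Index Terms.** Discrete-event systems, networked control, non-FIFO observation, nonblockingness, lower bounds, supervisory control.

## I. Introduction

A controller that acts over a network receives its information late, and possibly out of order. For a discrete-event system the order matters, since the same events in a different order may lead to a different state.

In a timed discrete-event system (TDES), an event *tick* marks the passage of time [2]. Rashidinejad, Reniers, and Fabian [1], building on [3], study the supervision of a TDES through a FIFO control channel and a non-FIFO observation channel, both with constant delay. We call the sequence of plant events between two ticks a *burst*. In their framework, the supervisor learns each burst only as a multiset.

The goal in [1] is a supervisor that is maximally permissive for the given channels. Anything beyond that goal requires more informative observations. A natural way to provide them is to attach a tag, such as a sequence number, to each event. Such a repair uses three resources:

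1) *Tags.* They lengthen each message and enlarge the alphabet.

2) *States.* The device that computes the tags enlarges the plant model on which synthesis is performed.

3) *Time.* The supervisor may have to wait until it knows that a whole burst has arrived.

Synthesis methods for non-FIFO channels [1], [3], [4] take the observations as given. Refining events by an additional automaton is known from supervisory control with distinguishers [5], where it serves to simplify modeling and synthesis.

Multiset codes [6], [7] transmit a message over a reordering channel. Their encoder knows the message in advance, whereas here the next event and the end of the burst are unknown. Our bound of $\Omega(\log n)$ tags is the standard multiset count from this literature.

The closest construction is the trajectory code of Jiang, Langberg, Schwartz, and Bruck [8]. It stores the current vertex of a graph in increasing counters, as an earlier vertex (the anchor) together with the steps taken since. We use this idea. A rewrite in [8] may raise several counters, while an event carries exactly one tag, so we spread the anchor over a block of events. The bounds in [8] concern the number of rewrites, not the number of encoder states.

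The closest lower bound is due to Alon, Benjamini, Zakharov, and Zhukovskii [9]. For fixed $d\ge3$, they show that, with high probability, every injective labeling of a random $d$-regular graph on $n$ vertices by elements of an abelian group has $\Omega(n^{1-2/d})$ distinct edge sums. This is analogous to tagging without additional states. We follow their plan of showing that a graph with a cheap labeling has a short description. Two new obstacles arise. A plant state may be split into many copies with different labels. Moreover, our plants have no cycles within a burst, so no lattice of cycles is available to define a group.

This paper adds the following to these works:

1) *No slack.* Matching FIFO observation with the same delay can require as many tags as sequence numbers do (Theorem 2).

2) *One tick of slack.* For a fixed number of events, logarithmically many tags suffice to match every FIFO supervisor whose observations arrive one tick later (Theorem 1).

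3) *An optimal trade-off.* Our main result is a lower bound on tags and added state bits together, valid for any fixed slack (Theorem 3). For a fixed number $k\ge5$ of active events, it matches Theorem 1 up to constant factors. To our knowledge, no such trade-off was known.

Table I summarizes the bounds. In particular, for $\log^2 n\le t\le n$, the product of the number of tag bits and the optimal number of added state bits is $\Theta(\log n)$.

| Slack | Tags $t$ | Added state bits $m$ |
|---|---|---|
| 0 | $o(n)$ | impossible |
| 1 | $o(\log n)$ | impossible |
| 1 | $4k\lceil\log n\rceil$ | $\Theta(\log n)$ |
| 1 | $\log^2 n$ | $\Theta(\log n/\log\log n)$ |
| 1 | $2^{\sqrt{\log n}}$ | $\Theta(\sqrt{\log n})$ |
| 1 | $n^{\alpha}$, $0<\alpha\le1$ | $\Theta(1/\alpha)$ |

*Table I. Worst-case cost of repair, for fixed delays and fixed $k\ge5$.*

Section II formulates the problem. Section III gives the construction, Section IV gives the lower bounds, and Section V concludes. Lemmas and proofs are collected in the appendices. Only the definitions of [1] are used, so the results do not depend on a particular synthesis algorithm. Throughout, $\log$ denotes the binary logarithm.

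## II. Basic Repair Problem

### A. Timed Discrete-Event Systems

A plant is a finite deterministic automaton $G=(A,\Sigma_a\cup\{\mathit{tick}\},\delta,a_0,A_m)$. Its *active* events $\Sigma_a$ are partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. A subset $\Sigma_{for}\subseteq\Sigma_a$ is forcible. The plant is *activity-loop free* (ALF) if it has no cycle of active events.

**Definition 1 (Tagger).** A *tagger* for $G$ is a deterministic automaton $H$ with $L(H)=L(G)$, together with a tag on each active transition. Words that reach the same state of $H$ must reach the same state of $G$. For positive integers $t$ and $m$, it is a *$(t,m)$-tagger* if it uses at most $t$ tags and has at most $2^m|A|$ states. ■

For instance, a device with $m$ bits of memory that reads the current plant state and event gives a $(t,m)$-tagger, if it has $t$ possible outputs. Tags affect only what the supervisor observes.

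### B. Motivating Examples

**Example 1 (Reordering).** This is a variant of [1, Example 2]. A plant executes either $ab$ or $ba$ uncontrollably in one burst. Many ticks later, it needs the command $g_0$ in the first case and $g_1$ in the second, and it deadlocks otherwise. FIFO observation reveals which command is needed. Non-FIFO observation does not, however long the supervisor waits.

**Example 2 (Two Simple Repairs).** If bursts have at most $M$ events, each event can be tagged with its position, using $M$ tags. Alternatively, identify $A$ with $\mathbb Z_n$ and tag a transition from $a$ to $a'$ with $a'-a$. The tags of a burst then sum to the change of state. This uses $n$ tags and no additional states.

### C. NSC Framework

We restate the networked supervisory control (NSC) framework of [1] in terms of words. Throughout, the control delay $N_c$ and the observation delay $N_o$ are at least one, and no message is lost to a full channel. Capacities are discussed in Section IV-C.

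The set $\Sigma_e$ contains one command for each controllable event. The set $\Sigma_o$ contains one observation for each pair of an active event and a tag. We identify these messages with their contents when comparing words.

Consider a word over $\Sigma_a\cup\Sigma_e\cup\Sigma_o\cup\{\mathit{tick}\}$ with $j$ ticks. The ticks divide it into *periods* $0,\dots,j$, of which all but the last are *closed*. Let $u_i$, $c_i$, and $o_i$ be the sequences of active events, commands, and observations in period $i$. They are empty for $i<0$. Let $[u_i]$ be the multiset of tagged events of the burst $u_i$.

**Definition 2 (Runs).** Such a word is a *non-FIFO run* if:

- (R1) its projection on $\Sigma_a\cup\{\mathit{tick}\}$ belongs to $L(G)$;
- (R2) the controllable events of each $u_i$ form a prefix of $c_{i-N_c}$;
- (R3) the observations in each $o_i$ form a submultiset of $[u_{i-N_o}]$, with equality if period $i$ is closed.

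In a *FIFO run* there are no tags, and (R3) requires instead that $o_i$ is a prefix of $u_{i-N_o}$, with equality if period $i$ is closed. ■

The *view* of a run is its projection on $\Sigma_e\cup\Sigma_o\cup\{\mathit{tick}\}$. A supervisor is a deterministic, possibly infinite automaton over this alphabet. Its *closed loop* $\mathcal L$ is the set of runs whose view it generates. Its *plant language* is the projection of $\mathcal L$ on $\Sigma_a\cup\{\mathit{tick}\}$. A run is marked if it leads both the plant and the supervisor to marked states.

**Definition 3 (Proper Supervisor [1]).** A supervisor is *proper* if the following hold for every $w\in\mathcal L$.

1) *Nonblockingness:* $w$ has a marked extension in $\mathcal L$.

2) *Time-lock freeness:* $w$ has an extension in $\mathcal L$ with a further tick.

3) *Controllability:* if the plant enables $\sigma\in\Sigma_{uc}\cup\{\mathit{tick}\}$ after $w$, then either $w\sigma\in\mathcal L$, or $\sigma=\mathit{tick}$ and $w\sigma'\in\mathcal L$ for some $\sigma'\in\Sigma_{for}\cup\Sigma_e\cup\Sigma_o$. ■

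### D. Problem Formulation

**Definition 4 (Repair).** Fix $N_c$ and $N_o$. A tagger *repairs $G$ with slack $s\ge0$* if the following holds. For every proper FIFO supervisor with delays $(N_c,N_o+s)$, the tagged plant has a proper non-FIFO supervisor with delays $(N_c,N_o)$ whose plant language contains that of the FIFO supervisor. ■

The *Basic Repair Problem* is to determine for which $t$, $m$, and $s$ every plant of a given size is repaired with slack $s$ by some $(t,m)$-tagger.

## III. Tagger and Supervisor Synthesis

### A. Block Tagger

Let $G$ have $n$ states and at most $k$ active events, where $k\ge2$. Choose positive integers $B$ and $R$ with $R^B\ge n$. Represent each active event by an element of $\mathbb Z_k$, and each state $p$ by digits $p[0],\dots,p[B-1]\in\mathbb Z_R$.

**Definition 5 (Block Tagger).** Divide each burst into blocks $0,1,\dots$ of $B$ events, the last possibly incomplete. Let $p_h$ be the plant state at the start of block $h$. If the event at position $i\in\{0,\dots,B-1\}$ of block $h$ is $\sigma$, its *payload* is
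$$\gamma_{h,i}=(\sigma,p_h[i])\in\mathbb Z_k\times\mathbb Z_R .$$
With $\gamma_{h,i}=0$ for $h<0$, its tag is
$$(h\bmod 2,\ i,\ \gamma_{h,i}-\gamma_{h-2,i}).\qquad\blacksquare$$

The first two components address one of $2B$ cells. Adding the third component to that cell overwrites its content. The final contents do not depend on the order of the additions.

**Property 1 (Decoding).** The block tagger uses at most $2kBR$ tags and can be realized with at most $2k^{3B}n$ states. The plant state at the end of a burst $u$ is determined by the state at its start and by $[u]$. A finite automaton can compute it while reading $[u]$ in any order.

*Proof.* See Appendix B-A. ■

### B. Synthesis

Decoding recovers the state after each burst, but in general not the burst itself. A FIFO supervisor therefore cannot simply be run on the decoded data. The new supervisor instead permits whatever the FIFO supervisor permits after some history with the same commands and the same decoded states.

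**Theorem 1 (Repair with One Tick).** Let $G$ have $n$ states and at most $k$ active events, $k\ge2$, and let $R^B\ge n$. For all $N_c,N_o\ge1$, the block tagger repairs $G$ with slack one. If the FIFO closed loop has finitely many reachable states, the new supervisor can be chosen finite.

*Proof.* See Appendix B-B. ■

Taking $R=2$ gives $4k\lceil\log n\rceil$ tags for $n\ge2$, whatever the length of the bursts.

## IV. Lower Bounds

### A. Repair without Slack

A supervisor that must act in the period in which a burst arrives may not know whether more observations are still to come. For this reason, the extra tick in Theorem 1 cannot be removed.

**Theorem 2 (No Slack).** Let $N_c,N_o\ge1$, and let $M\ge2$ be a power of two. There is an ALF plant with four active events, at most $(N_c+N_o+3)M$ states, and bursts of at most $M$ events, such that for the delays $(N_c,N_o)$:

1) a proper FIFO supervisor exists;

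2) some tagger with at most $t$ tags admits a proper non-FIFO supervisor if and only if $t\ge M$.

*Proof.* See Appendix B-C. ■

### B. Tags versus States

**Theorem 3 (Trade-off).** There is an absolute constant $c>0$ with the following property. For every $D\ge3$ and all sufficiently large $n$, there is an ALF plant $G$ with at most $n$ states and five active events such that:

1) for all $N_c,N_o\ge1$ with $N_c+N_o<D$, there is a proper FIFO supervisor with plant language $L(G)$;

2) if a $(t,m)$-tagger admits a nonblocking and time-lock free non-FIFO supervisor for some $N_c,N_o\ge1$, then
$$t\ge c\log n\qquad\text{and}\qquad m\ge\frac{c\log n}{\log(2+t/\log n)}.$$

*Proof.* See Appendix B-D. ■

The plant is a shift register with one further event, which applies a permutation $f$ to the register. The proof has three steps.

1) Somewhere in a long random burst, the distribution of the tag counts is almost exactly translated by each event (Lemma 2).

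2) If the tagger has few states, many of its paths merge quickly. The translations then have a short description (Lemma 3).

3) This description and a few Fourier frequencies determine $f$, which is impossible for most permutations (Lemma 4).

**Corollary 1 (Optimal Cost).** Fix $N_c,N_o\ge1$ and $k\ge5$. Let $m(n,t)$ be the least $m$ such that every plant with at most $n$ states and at most $k$ active events is repaired with slack one by a $(t,m)$-tagger. For large $n$, no such $m$ exists if $t<c\log n$, and
$$m(n,t)=\Theta\!\left(\frac{\log n}{\log(2+t/\log n)}\right)\qquad\text{for }4k\lceil\log n\rceil\le t\le n .$$

*Proof.* See Appendix B-E. ■

Thus, in the worst case, keeping the plant model within a constant factor of its size requires $n^{\Omega(1)}$ tags. Using $O(\log n)$ tags requires enlarging it by a factor $n^{\Omega(1)}$.

### C. Possible Variants

*1) Finite capacities.* For an ALF plant with $n$ states, an observation capacity of $(N_o+2)n$ prevents overflow in both networks of Theorem 1. The new supervisor uses only timed command sequences that the FIFO supervisor uses. Hence, if the latter sends at most $L$ commands in any $N_c+1$ consecutive periods, control capacity $L$ suffices for both.

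Theorems 2 and 3 remain true with any observation capacity of at least $n$ and any control capacity of at least $\log n$, where $n$ is the stated bound on the number of states. See Remark 1 in Appendix A.

*2) Requirement automata.* As in [1, Section IV], a safety requirement can be completed with a blocking state and composed with the plant. No proper supervisor reaches that state. Theorem 1, applied to the composition, therefore preserves safety.

## V. Conclusions and Future Work

We have determined what it costs to make the non-FIFO observation channel of [1] as useful as a FIFO channel. For fixed delays and a fixed number of events, one tick of slack reduces the worst-case number of tags from linear to logarithmic in the number of plant states. With that tick and at least five active events, the optimal number of added state bits is known up to a constant factor.

Three questions remain open. The plants of Theorem 3 are obtained by counting, and an explicit family is not known. The optimal dependence on the number of events is not determined. Finally, Theorem 1 does not cover lost observations.

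## Appendix A. Technical Lemmas

All lower bounds use a plant that executes one uncontrollable burst, waits, and then demands an answer that depends on the burst.

**Definition 6 (Test Plant).** Let $\lambda\ge1$ and $D\ge2$. Let $F$ be a finite acyclic deterministic automaton over uncontrollable events. Let $\nu$ be a partial map from its states to $\{0,1\}^\lambda$, defined at least on the states without successors.

The plant $T(F,\nu,D)$ starts in the initial state of $F$. It has additional states $[p,i]$ for $p\in\{0,1\}^\lambda$ and $1\le i<D$, and $\langle v\rangle$ for binary words $v$ of length at most $\lambda$. Its additional transitions are
$$b\xrightarrow{\mathit{tick}}[\nu(b),1],\qquad [p,i]\xrightarrow{\mathit{tick}}[p,i+1]\ \ (i<D-1),\qquad [p,D-1]\xrightarrow{\mathit{tick}}\langle p\rangle,$$
$$\langle 0v\rangle\xrightarrow{g_0}\langle v\rangle,\qquad \langle 1v\rangle\xrightarrow{g_1}\langle v\rangle,\qquad \langle\epsilon\rangle\xrightarrow{\mathit{tick}}\langle\epsilon\rangle,$$
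where $b$ ranges over the domain of $\nu$. The events $g_0,g_1$ are controllable, no event is forcible, and only $\langle\epsilon\rangle$ is marked. ■

A word $u$ of $F$ is *complete* if $\nu$ is defined at the state it reaches. We denote that value by $\nu(u)$ and identify it with a word over $g_0,g_1$. After a complete first burst $u$, the plant reaches its marked state exactly by executing $\nu(u)$ in period $D$. Test plants are ALF.

**Lemma 1 (Test Plants).** Let $T=T(F,\nu,D)$.

1) A proper FIFO supervisor with plant language $L(T)$ exists if $N_c+N_o<D$. One also exists if $N_c+N_o=D$ and $\nu$ is defined only on states without successors.

2) Suppose that a tagger admits a nonblocking and time-lock free non-FIFO supervisor, and let $u,u'$ be complete. If $[u]=[u']$, then $\nu(u)=\nu(u')$. If $N_c+N_o=D$, the same conclusion follows from $[u]\subseteq[u']$.

*Proof.* 1) The supervisor accepts all observations, and all its states are marked. In period $D-N_c$ it waits until it knows the first burst $u$, sends $\nu(u)$, and only then enables tick. In the other periods it enables tick and sends nothing.

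In the first case, $u$ is known when period $D-N_c$ begins. In the second case, $u$ is known as soon as the observed prefix is complete, and until then another observation is possible. So whenever the plant enables tick and the closed loop does not, a command or an observation is possible. Uncontrollable active events are never prevented. Every first burst can be completed and then receives its correct answer, after which time passes forever. This proves the claim.

2) By time-lock freeness, some run in $\mathcal L$ ends with its first tick. Since $N_o\ge1$, its view has the form $c_0\,\mathit{tick}$. The run $u\,c_0\,\mathit{tick}$ has the same view, so it belongs to $\mathcal L$. Extend it to a marked run. By (R2), $D\ge N_c$, and $c_{D-N_c}$ begins with $\nu(u)$.

Let $uw$ be the longest prefix of this run with $D-N_c$ ticks. Since $N_c\ge1$, the word $w$ contains no active events. Hence $u'w$ satisfies (R1) and (R2). It satisfies (R3) if $[u]=[u']$. If $D-N_c=N_o$, then period $N_o$ is not closed, so $[u]\subseteq[u']$ suffices.

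The views of $uw$ and $u'w$ agree, so $u'w\in\mathcal L$. In every extension of $u'w$, the word $c_{D-N_c}$ begins with $\nu(u)$. In a marked extension it begins with $\nu(u')$. Both words have length $\lambda$, so they are equal. ■

**Remark 1.** A test plant executes fewer active events in total than it has states, and the supervisors in part 1 send only $\lambda$ commands. Part 2 holds for every finite control capacity if $c_i$ is read as the sequence of commands that enter the channel. Indeed, no command is executed before period $D$, so until then the view determines which commands are dropped.

### Setting for Lemmas 2–4

Fix $D$, let $\lambda$ be sufficiently large, and put
$$W=2^\lambda,\qquad M=W^6,\qquad \varepsilon=\frac1{100W}.$$
Let $f$ be a permutation of $\{0,1\}^\lambda$. Three uncontrollable events $0,1,*$ act on a register $p\in\{0,1\}^\lambda$. The events $0$ and $1$ delete the first bit and append the corresponding bit. The event $*$ replaces $p$ by $f(p)$.

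The automaton $F_f$ has states $(p,j)$, $0\le j\le M$, and starts in $(0^\lambda,0)$. For $j<M$, each event updates $p$ and increases $j$ by one. Put $\nu(p,j)=p$ for all $(p,j)$, and let $G_f$ be the reachable part of $T(F_f,\nu,D)$. It has at most $(M+D+2)W\le2MW$ states.

A tagger for $G_f$ is *separating* if any two words of $F_f$ with the same tagged multiset give the same register value. For a pair $(t,m)$, put
$$d=3t,\qquad r=2m+16,\qquad Q=\bigl(8(1+d/r)\bigr)^r .$$
Note that $Q\ge m$ and $Q\ge1+d>t$. Call $(t,m)$ *small* if $Q\le W^{1/10}$.

Consider a separating $(t,m)$-tagger with $(t,m)$ small and tags in $\{1,\dots,t\}$. Let $X_j$ be the set of its states reached by words of $F_f$ of length $j$. These sets are disjoint, so
$$\sum_j|X_j|\le2^{m+1}MW.\tag{1}$$
Each $x\in X_j$ has a well-defined register value. For a word $v$ over $\{0,1,*\}$ with $|v|\le M-j$, let $xv$ be the state reached from $x$. Let $z(x,v)\in\mathbb N^d$ count the tagged events along the way.

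Choose a word in $\{0,1,*\}^M$ uniformly at random. Let $Y_j$ be the tagger state and $Z_j$ the count vector after $j$ events. For $x\in X_j$, let $\mu_x$ be the law of $Z_j$ given $Y_j=x$. Put $\phi_x=\sqrt{\mu_x}$, a unit vector in $\ell^2(\mathbb Z^d)$. Separation gives disjoint supports, and hence
$$\langle\phi_x,\phi_{x'}\rangle=0\quad\text{if }x,x'\in X_j\text{ have different register values.}\tag{2}$$
Finally, let $S^z$ denote translation by $z$, which is an isometry of $\ell^2(\mathbb Z^d)$.

**Lemma 2 (A Good State).** There are $j<M/2$ and $x\in X_j$ such that
$$\|S^{z(x,v)}\phi_x-\phi_{xv}\|\le\varepsilon\quad\text{whenever }|v|\le2\lambda+1,\tag{3}$$
$$|X_{j+\lambda+\rho}|+|X_{j+\lambda+1+\rho}|\le2^{m+6+\rho/2}\,W\quad\text{for }0\le\rho\le\lambda.\tag{4}$$

*Proof.* We use slow growth of entropy to obtain near-invariance, an idea from the theory of random walks (see, e.g., [10]).

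Let $\eta_j$ be the conditional entropy of $Z_j$ given $Y_j$, in nats. Then $0\le\eta_j\le d\ln(M+1)$. Let $V$ consist of the events $j+1,\dots,j+i$. It is independent of $(Y_j,Z_j)$, and
$$Y_{j+i}=Y_jV,\qquad Z_{j+i}=Z_j+z(Y_j,V).$$
The conditional entropy of $Z_{j+i}$ given $(Y_j,V)$ is therefore $\eta_j$. It follows that
$$\eta_{j+i}-\eta_j=I(Z_{j+i};Y_j,V\mid Y_{j+i})=\mathbb E\,\mathrm{KL}\bigl(S^{z(Y_j,V)}\mu_{Y_j}\,\big\|\,\mu_{Y_jV}\bigr).$$
In particular, $\eta_j$ is nondecreasing. For any two laws, Jensen's inequality gives
$$\mathrm{KL}(\mu\|\mu')\ge-2\ln\langle\sqrt\mu,\sqrt{\mu'}\rangle\ge\|\sqrt\mu-\sqrt{\mu'}\|^2 .$$

Put $\ell=2\lambda+1$ and $E(x)=\sum_{|v|\le\ell}\|S^{z(x,v)}\phi_x-\phi_{xv}\|^2$. Then
$$\mathbb E\,E(Y_j)\le\sum_{i\le\ell}3^i(\eta_{j+i}-\eta_j)\le3^{\ell+1}(\eta_{j+\ell}-\eta_j).$$
Choose $J$ uniformly and independently from $\{0,\dots,M/2-1\}$. The sum over $j$ telescopes. Using $3^{\ell+1}\le9W^{3.2}$ and $d\le3W^{0.1}$, we obtain
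$$\mathbb E\,E(Y_J)\le\frac2M\,3^{\ell+1}\ell\,d\ln(M+1)=O(\lambda^2W^{-2.7})\le\frac{\varepsilon^2}4 .$$

Next put $C(j)=\sum_{\rho=0}^\lambda2^{-\rho/2}\bigl(|X_{j+\lambda+\rho}|+|X_{j+\lambda+1+\rho}|\bigr)$. By (1), $\mathbb E|X_{J+i}|\le2^{m+2}W$ for $i\le\ell$. Since $\sum_\rho2^{-\rho/2}<3.5$, we get $\mathbb E\,C(J)\le28\cdot2^mW$.

By Markov's inequality, $E(Y_J)>\varepsilon^2$ has probability at most $1/4$, and $C(J)>2^{m+6}W$ has probability below $1/2$. An outcome avoiding both events gives $j$ and $x$. ■

Fix such $j$ and $x$. Applying (3) to $v$ and to $vv'$ gives
$$\|S^{z(y,v')}\phi_y-\phi_{yv'}\|\le2\varepsilon\quad\text{if }y=xv\text{ and }|vv'|\le2\lambda+1.\tag{5}$$

**Lemma 3 (Short Coordinates).** There is a set $\Xi$ of at most $Q^{2W}$ families $(\xi_p)_{p\in\{0,1\}^\lambda}$ of vectors in $\mathbb Z^d$, depending only on $\lambda,t,m$, with the following property. Let the states $y_p$ be reached from $x$ by words of one common length, $\lambda$ or $\lambda+1$, and let $y_p$ have register value $p$. Then some $(\xi_p)\in\Xi$ satisfies, for all $p$,
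$$\|S^{\xi_p}\phi_x-\phi_{y_p}\|\le4W\varepsilon,\qquad\|\xi_p\|_1\le2\lambda W.\tag{6}$$

*Proof.* **Merging.** For $0\le\rho\le\lambda$, let $K_\rho(p)=\{y_pv: v\in\{0,1\}^\rho\}$. This set has $2^\rho$ elements, because the register of $y_pv$ ends with $v$.

Order the register values lexicographically. Let $\rho_p$ be the least $\rho\le\lambda$ for which $K_\rho(p)$ meets $K_\rho(p')$ for some $p'<p$. If there is none, put $\rho_p=\lambda+1$ and call $p$ a *root*.

For fixed $\rho$, the sets $K_\rho(p)$ with $\rho_p>\rho$ are pairwise disjoint and lie in one of the two layers in (4). So there are at most $2^{m+6-\rho/2}W$ such $p$. Therefore
$$\sum_p\rho_p=\sum_{\rho=0}^{\lambda}\#\{p:\rho_p>\rho\}\le W\sum_{\rho\ge0}\min\{1,2^{m+6-\rho/2}\}\le rW.\tag{7}$$

**Coordinates.** If $p$ is a root, write $y_p=xv$ and put $\xi_p=z(x,v)$. Its $\ell^1$-norm is at most $\lambda+1=\rho_p$. By (3), its error in (6) is at most $\varepsilon$.

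Otherwise, $y_pv=y_{p'}v'$ for some $p'<p$ and binary words $v,v'$ of length $\rho_p$. Comparing registers shows that $v=v'$, and that $p$ and $p'$ differ only in their first $\rho_p$ bits. Put
$$\xi_p=\xi_{p'}+z(y_{p'},v)-z(y_p,v).$$
By (5), both $S^{z(y_p,v)}\phi_{y_p}$ and $S^{z(y_{p'},v)}\phi_{y_{p'}}$ are within $2\varepsilon$ of $\phi_{y_pv}$. Thus the error for $p$ exceeds that for $p'$ by at most $4\varepsilon$. The norm grows by at most $2\lambda$. Every $p$ reaches a root in fewer than $W$ such steps, which proves (6).

**Counting.** The family $(\xi_p)$ is determined by the following data:

- the numbers $\rho_p$, subject to (7), with at most $\binom{(r+1)W}{W}\le2^{(r+1)W}$ choices;
- the first $\rho_p$ bits of $p'$ for each non-root $p$, with at most $2^{rW}$ choices in total;
- for each $p$, at most two vectors in $\mathbb N^d$ of norm at most $\rho_p$.

There are $\binom{d+\rho}{\rho}$ vectors in $\mathbb N^d$ of norm at most $\rho$. Vandermonde's identity and (7) give
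$$\prod_p\binom{d+\rho_p}{\rho_p}\le\binom{(d+r)W}{rW}\le\bigl(e(1+d/r)\bigr)^{rW}.$$
Let $\Xi$ consist of all families obtained from such data by the two rules above. This set does not depend on $f$ or on the tagger, and
$$|\Xi|\le2^{(2r+1)W}\bigl(e(1+d/r)\bigr)^{2rW}\le Q^{2W}.\qquad\blacksquare$$

**Lemma 4 (Few Permutations).** For each small pair $(t,m)$, there are at most $(2\sqrt W)^W$ permutations $f$ for which $G_f$ has a separating $(t,m)$-tagger.

*Proof.* Take such an $f$, its tagger, and the state $x$ of Lemma 2. Reading $p$ as a word of events, put $y_p=xp$ and $y'_{f(p)}=y_p*$. Then $y_p$ has register value $p$, and $y'_q$ has register value $q$. Lemma 3 gives families $(\xi_p),(\xi'_q)\in\Xi$ for these two collections of states. Define
$$e_p=z(y_p,*),\qquad\zeta_{pq}=\xi_p+e_p-\xi'_q,\qquad\kappa(\zeta)=\langle S^\zeta\phi_x,\phi_x\rangle .$$

By (5) and (6), $S^{\xi_p+e_p}\phi_x$ is within $(4W+2)\varepsilon$ of $\phi_{y'_{f(p)}}$, and $S^{\xi'_q}\phi_x$ is within $4W\varepsilon$ of $\phi_{y'_q}$. All these vectors have norm one. By (2),
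$$\bigl|\kappa(\zeta_{pq})-\mathbf 1_{q=f(p)}\bigr|\le10W\varepsilon=0.1.\tag{8}$$

It remains to describe $\kappa$ briefly. We sample frequencies, as in [11]. By Plancherel's theorem, $|\hat\phi_x|^2$ is a probability density on $[0,1)^d$, and
$$\kappa(\zeta)=\int\cos(2\pi\theta\cdot\zeta)\,|\hat\phi_x(\theta)|^2\,d\theta .$$
Draw $100\lambda$ independent frequencies from this density. By Hoeffding's inequality, the mean of $N$ independent variables in $[-1,1]$ deviates from its expectation by more than $0.2$ with probability at most $2e^{-N/50}$. Since $2W^2e^{-2\lambda}<1$, some sample has its mean of $\cos(2\pi\theta\cdot\zeta_{pq})$ within $0.2$ of $\kappa(\zeta_{pq})$ for all $p,q$.

Round every coordinate of every frequency down to a multiple of $W^{-2}$. By (6), each cosine changes by at most $2\pi(4\lambda W+1)/W^2\le0.1$. By (8), the resulting mean is at least $0.6$ if $q=f(p)$, and at most $0.4$ otherwise.

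Hence $f$ is determined by two members of $\Xi$, the vectors $e_p$, and the rounded frequencies. Each $e_p$ is given by one tag, so these vectors have at most $t^W\le Q^W$ choices. The frequencies have at most $2^{200d\lambda^2}\le2^W$ choices, as $d\le3W^{0.1}$. The total is at most $Q^{5W}2^W\le(2\sqrt W)^W$. ■

## Appendix B. Proofs of Properties and Theorems

### A. Proof of Property 1

The number of tags follows from Definition 5. During block $h$, the tagger stores the parity of $h$, the state $p_{\max(h-2,0)}$, and the word $v$ of events executed since that state. Here $|v|<3B$. The length of $v$ gives the position in the block and tells whether $h$ is $0$, $1$, or larger. These data determine the plant state, and together with the next event they determine the tag and the new data. They are reset at each tick. The number of states is at most $2n\sum_{i<3B}k^i\le2k^{3B}n$.

To decode, add the third components of the tags separately for each address $(h\bmod2,i)$. Each sum telescopes to the payload of the last event with that address. Suppose that the burst has $hB+i$ events, with $0\le i<B$. If $h=0$, the sums give the whole burst, and its starting state is known. If $h\ge1$, they give all payloads of block $h-1$ and of the $i$ later events. These contain $p_{h-1}$ and all events executed since that state.

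In both cases the final state is determined. The decoder stores only the starting state, the $2B$ sums, the length modulo $2B$, and whether the length is at least $B$. ■

### B. Proof of Theorem 1

Let $\mathcal L$ be the closed loop of a proper FIFO supervisor with delays $(N_c,N_o+1)$. For a run of either network, let $q_i$ be the plant state at the start of period $i$, with $q_i=a_0$ for $i\le0$. The *digest* of the run is obtained by deleting its active events and observations, and labeling the $j$-th tick with $q_{j-N_o}$. The set $\mathcal D$ of digests of runs in $\mathcal L$ is prefix-closed.

**The supervisor.** The digest of a non-FIFO run can be computed from its view. For $j\le N_o$, the $j$-th label is $a_0$. For $j>N_o$, the previous label is $q_{j-N_o-1}$, and by (R3) the multiset $[u_{j-N_o-1}]$ was received in period $j-1$. Property 1 gives the state at the end of that burst, whose tick successor is $q_{j-N_o}$.

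The new supervisor accepts every observation. It enables a command or tick exactly when the digest stays in $\mathcal D$. All its states are marked. Its closed loop $\mathcal L'$ thus consists of the non-FIFO runs with digest in $\mathcal D$.

If the FIFO closed loop is finite-state, then $\mathcal D$ is regular, since the labels require storing only the last $N_o$ states $q_i$. The new supervisor is then finite, by Property 1.

**Matching runs.** Say that $w\in\mathcal L$ and $w'\in\mathcal L'$ *match* if they have the same digest, with $j$ ticks say, and the same bursts $u_i$ for $i\ge j-N_o$. Matching runs have the same commands, the same states $q_0,\dots,q_j$, and the same current plant state. We need two facts.

(a) *Every $w'\in\mathcal L'$ has a match.* Take a run in $\mathcal L$ with the same digest. Replace its bursts in the periods $i\ge j-N_o$ by those of $w'$, leaving the view unchanged. Condition (R1) holds because the two runs agree on $q_{j-N_o}$. Condition (R2) holds because they have the same commands. The FIFO observations so far concern only periods up to $j-N_o-1$, so (R3) is unaffected. The result is a run in $\mathcal L$ that matches $w'$.

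(b) *If $w$ matches $w'$ and $w\sigma\in\mathcal L$, then $w\sigma$ matches an extension of $w'$.* If $\sigma$ is an observation, take $w'$ itself. If $\sigma$ is a command or an active event, take $w'\sigma$. This is a run, because the plant states, commands, and current bursts agree. If $\sigma=\mathit{tick}$, take $w'\,o\,\mathit{tick}$, where $o$ lists the observations still due in the current period of $w'$. The new label $q_{j+1-N_o}$ is the same in both runs. In each case the digests agree, so the extension belongs to $\mathcal L'$.

**Conclusion.** Applying (b) repeatedly from the empty runs shows that the new plant language contains the old one. By (a) and (b), every run in $\mathcal L'$ has an extension reaching a marked plant state, and an extension with a further tick.

An uncontrollable active event enabled by the plant leaves the digest unchanged, so it is always possible. Suppose that the plant enables tick after $w'\in\mathcal L'$. If an observation is due, it is possible, and controllability holds. Otherwise, take a match of $w'$ and extend it in $\mathcal L$ by observations for as long as possible. Only finitely many are due, and the result still matches $w'$. By controllability of the FIFO supervisor, it can be continued by tick, a forcible event, or a command. By (b), with $o$ empty, the same event is possible after $w'$. Hence the new supervisor is proper. ■

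### C. Proof of Theorem 2

Write $M=2^\lambda$ and put $D=N_c+N_o$. Let $F$ be the prefix tree of the words $a^ib$, $0\le i<M$. Let $\nu(a^ib)$ be the $\lambda$-bit expansion of $i$, with $\nu$ undefined elsewhere. The test plant has at most $2M+(D-1)M+2M=(D+3)M$ states, and its bursts have at most $M$ events. Part 1 follows from Lemma 1.

Suppose that $t<M$. Then $b$ receives the same tag after $a^i$ and after $a^{i'}$, for some $i<i'$. The first $i$ events receive the same tags in both words, so $[a^ib]\subseteq[a^{i'}b]$. By Lemma 1, no proper supervisor exists.

If $t\ge M$, give $b$ the tag $i$ after $a^i$. The supervisor of Lemma 1 then works if, in period $N_o$, it waits for the observation of $b$ and reads $i$ from the tag. ■

### D. Proof of Theorem 3

Choose the largest $\lambda$ with $2W^7\le n$. For large $n$ we have $(\log n)/8\le\lambda\le\log n$, and $G_f$ has at most $n$ states. Part 1 holds for every $f$, by Lemma 1.

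There are at most $W$ small pairs, since $t,m\le Q$. Moreover,
$$W(2\sqrt W)^W<(W/e)^W\le W!$$
for large $W$. By Lemma 4, we can choose $f$ so that $G_f$ has no separating $(t,m)$-tagger with $(t,m)$ small.

Now let a $(t,m)$-tagger for this $G_f$ admit a supervisor as in part 2. Every word of $F_f$ is complete, so the tagger is separating by Lemma 1.

**Tags.** The $2^\lambda$ binary words of length $\lambda$ give different register values, and hence different tagged multisets. Thus
$$2^\lambda\le\binom{\lambda+2t}{2t}\le\Bigl(e\bigl(1+\tfrac{\lambda}{2t}\bigr)\Bigr)^{2t}.$$
The last expression increases with $t$. At $t=\lambda/8$ it equals $(5e)^{\lambda/4}<2^\lambda$. So $t>\lambda/8\ge(\log n)/64$.

**States.** The pair $(t,m)$ is not small, so $r\log(8+24t/r)>\lambda/10$. Put $y=\lambda/r$ and $\tau=\log(2+t/\lambda)\ge1$. We have $8+24yt/\lambda\le24(2+t/\lambda)(1+y)$ and $\log(1+y)\le y/20+4$. Therefore
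$$y/10<9+\tau+y/20,$$
which gives $y<200\tau$. Since $r\le18m$, it follows that $m>\lambda/(3600\tau)$. Finally, $\lambda\ge(\log n)/8$ implies $\tau\le4\log(2+t/\log n)$. Both bounds hold with $c=10^{-6}$. ■

### E. Proof of Corollary 1

For the lower bounds, apply Theorem 3 with $D=N_c+N_o+2$. Its plant has a proper FIFO supervisor with delays $(N_c,N_o+1)$. Every tagger that repairs it with slack one therefore satisfies both inequalities of that theorem.

For the upper bound, put
$$R=\left\lfloor\frac{t}{2k\lceil\log n\rceil}\right\rfloor\ge2,\qquad B=\left\lceil\frac{\log n}{\log R}\right\rceil\le\lceil\log n\rceil .$$
Then $R^B\ge n$ and $2kBR\le t$. Property 1 and Theorem 1 give $m(n,t)\le1+\lceil3B\log k\rceil$. For fixed $k$, we have $\log R=\Theta(\log(2+t/\log n))$. Since $R\le t\le n$, we also have $B\le2\log n/\log R$, and the bound follows. ■
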